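\documentclass[onecolumn,10pt]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\matr}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\abs}{abs}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}

\begin{document}

\title{Stability bounds for time-varying reactive droop gains in lossless inverter networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The droop gains of a power-electronic inverter are software parameters and can be changed while the grid is running.
The standard stability bounds for inverter networks treat them as constants.
In this work, we determine how far these bounds extend to reactive droop gains that vary arbitrarily in time between zero and fixed caps.
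We study the local stability of lossless networks whose set points solve the load-flow equations.
The answer depends on the relative mismatch $\eta$ of the filter time constants, which is irrelevant for constant gains, and on a stiffness $S$, which measures the product of gain caps and nodal susceptances.
First, we show that for identical filters the exact criterion for constant gains remains exact on every topology, and that a reserve of the fraction $\eta^2(1+S)$ suffices whenever this number is below one.
Secondly, for every $0<\eta\le1$, we construct a network that is stable for all constant gains, however large, but is destabilized by a periodic schedule of the gains.
Last, we determine the safety factor that the known gain bound in terms of the algebraic connectivity requires.
For line angles below $\pi/2$, non-negative reactive set points, $\eta\le1$, and $S\ge1$, its worst-case value is of exact order $1+\eta\sqrt S$.
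\end{abstract}

\maketitle

\section{Introduction}

As inverters replace synchronous machines, the dynamics of a power grid is increasingly set by control software~\cite{Milano2018}.
The most common grid-forming scheme is droop control, which ties the frequency of an inverter to its active power and the voltage magnitude to its reactive power~\cite{SimpsonPorco2013,Schiffer2014}.
The gains of such a controller need not stay fixed.
An operator may retune them, an adaptive scheme may schedule them, and an intruder may manipulate them.
A natural safeguard is to cap each gain at a value certified by a stability analysis.
This raises the question of whether a cap that is safe for constant gains is also safe for gains that move below it.

For constant gains, lossless networks are well understood.
Schiffer \textit{et al.}~\cite{Schiffer2014} gave sufficient conditions based on an energy function.
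B\"ottcher, Rydin Gorj\~ao, and Witthaut~\cite{Boettcher2023} reduced linear stability to the definiteness of one symmetric matrix and derived an upper bound for the reactive droop gains in terms of the algebraic connectivity $\lambda_2$.
They stress that these gains are freely programmable and simulate an inverter whose gain is changed during operation, but their criteria concern constant values.
Niehues \textit{et al.}~\cite{Niehues2024} obtained decentralized conditions, and Ba\v{c}i\'c \textit{et al.}~\cite{Bacic2026} proved a necessary and sufficient criterion for a broad class of heterogeneous, time-invariant devices.
The exact criterion does not involve the time constants of the power filters.
Periodic modulation of the \emph{coupling} is known to cause parametric resonance in oscillator networks~\cite{Baumann2020,Chikmagalur2024}.
The reactive droop gains, in contrast, reach the phase angles only through the filtered voltage dynamics.
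We are not aware of earlier sharp results for this case.

This article gives matching stability and instability results for time-varying reactive gains.
We consider lossless networks at an operating point that agrees with the set points.
The results involve the mismatch $\eta=\tau_{\max}/\tau_{\min}-1$ of the filter time constants and the stiffness $S$ defined in Eq.~\eqref{eq:params}.
For $\eta=0$, the exact criterion of Refs.~\cite{Boettcher2023,Bacic2026}, evaluated at the caps, guarantees stability under arbitrary time variation.
Little is lost as long as $\eta\sqrt{1+S}$ is small (Theorem~\ref{thm:exact}).
Once $\eta\sqrt S$ may exceed an absolute constant, there are networks that are stable for all constant gains and unstable under a periodic schedule, however small $\eta>0$ is (Theorem~\ref{thm:example}).
The gains in this schedule stay below the connectivity bound of Ref.~\cite{Boettcher2023} by a factor of order $\eta\sqrt S$, so no universal safety factor extends that bound to time-varying gains.
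Conversely, the factor $4+3\eta\sqrt{1+S}$ suffices if $\eta\le1$, the line angles are below $\pi/2$, and the reactive set points are non-negative (Theorem~\ref{thm:safe}).

The stability proofs use the sector and small-gain arguments of absolute stability theory~\cite{Zames1966,Khalil2002}, and the construction uses Khintchine's inequality~\cite{Szarek1976}.
These tools are classical.
Our contribution is to show that the sector argument loses nothing for identical filters, and to construct networks that attain its loss, up to a constant factor, for unequal ones.

We describe the model in Sec.~\ref{sec:model} and isolate the destabilizing mechanism for two inverters in Sec.~\ref{sec:pair}.
Section~\ref{sec:linear} sets up the linear analysis of general networks, and Sec.~\ref{sec:conditions} derives the stability conditions.
In Sec.~\ref{sec:tight}, we construct the unstable networks and obtain the order of the optimal safety factor.

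\section{Modeling inverter-based grids with scheduled gains}
\label{sec:model}

\subsection{Inverter dynamics and network equations}

We use the model of Refs.~\cite{Schiffer2014,Boettcher2023} in a frame rotating at the desired frequency.
Inverter $j=1,\ldots,N$ has phase angle $\delta_j$, frequency $\omega_j$, and voltage magnitude $E_j>0$, with
\begin{equation}\label{eq:model}
\begin{aligned}
\dot\delta_j&=\omega_j,\\
\tau_j\dot\omega_j&=-\omega_j-\kappa_j\,(P_j^{\rm el}-P_j^d),\\
\tau_j\dot E_j&=-E_j+E_j^d-\chi_j(t)\,(Q_j^{\rm el}-Q_j^d).
\end{aligned}
\end{equation}
The filter time constants $\tau_j$ and the active droop gains $\kappa_j$ are positive constants.
Given caps $\bar\chi_j>0$, a \emph{schedule} is any family of measurable functions with $0\le\chi_j(t)\le\bar\chi_j$.
In Eq.~\eqref{eq:model}, the gain acts before the filter.
Section~\ref{sec:placement} shows that all theorems also hold if it acts after the filter.

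The network is connected and lossless.
With $\delta_{j,\ell}=\delta_j-\delta_\ell$, the injected powers are
\begin{equation}\label{eq:flow}
P_j^{\rm el}=\sum_{\ell=1}^N B_{j,\ell}E_jE_\ell\sin\delta_{j,\ell},\qquad
Q_j^{\rm el}=-\sum_{\ell=1}^N B_{j,\ell}E_jE_\ell\cos\delta_{j,\ell}.
\end{equation}
Here $B_{j,\ell}=B_{\ell,j}\ge0$ for $j\ne\ell$ and $B_{j,j}=-b_j^{\rm sh}-\sum_{\ell\ne j}B_{j,\ell}$, where $b_j^{\rm sh}>0$ describes an inductive shunt.
We measure time in units of the largest filter constant, which only rescales the $\kappa_j$ and $\omega_j$.
Thus
\begin{equation}
\max_j\tau_j=1,\qquad \min_j\tau_j=\frac1{1+\eta}.
\end{equation}

\subsection{Fixed points}

We assume throughout that the set points solve the load-flow equations.
That is, there are angles $\delta_j^\circ$ such that $P_j^{\rm el}=P_j^d$ and $Q_j^{\rm el}=Q_j^d$ at the voltages $E_j^\circ=E_j^d$.
Then $(\delta_j^\circ,0,E_j^\circ)$ is a fixed point for every schedule.
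A loss of stability is therefore caused by the time variation itself, and not by a drift of the operating point.

We call the fixed point \emph{normal} if $\cos\delta_{j,\ell}^\circ>0$ on every line and $Q_j^d\ge0$ at every node.
This property is assumed only where stated.

\section{A pair of inverters with unequal filters}
\label{sec:pair}

We begin with two inverters at unit voltage and equal phase, joined by a line of susceptance $B$.
The first has the filter constant $1$.
The second, called its \emph{companion} and marked by a tilde, has $\tilde\tau=1/(1+\eta)$.
Their gains are $\bar\chi h(t)$ and $\tilde\tau\bar\chi h(t)$, where $h$ is a measurable $1$-periodic function with
\begin{equation}\label{eq:h}
h=1\ \text{on }[0,\tfrac14),\qquad \tfrac12\le h\le1\ \text{on }[\tfrac14,\tfrac12),\qquad h=0\ \text{on }[\tfrac12,1).
\end{equation}
While the gains are off, a common voltage deviation decays at two different rates, and a voltage difference builds up across the line.
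When the gains return, this difference is removed in a short pulse.

Since we will look for growing solutions, we write the two voltage deviations as $e^tx(t)$ and $e^t\tilde x(t)$.
With $n=2\bar\chi B$, the linearized voltage equations become
\begin{equation}\label{eq:pair}
\dot x+2x=-\frac n2\,h\,(x-\tilde x)+f,\qquad
\dot{\tilde x}+(2+\eta)\tilde x=\frac n2\,h\,(x-\tilde x).
\end{equation}
The input $f$ represents the rest of the grid and vanishes while the gains are off.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of real $1$-periodic functions in $L^2(0,1)$.
Let $\mathcal H$ be the subspace of functions that vanish on $[\frac12,1)$.
We define the periodic pulse
\begin{equation}
g(t)=ne^{-nt}\quad(0\le t<1),\qquad \|g\|\le\sqrt n .
\end{equation}
Here and in Sec.~\ref{sec:tight}, $c$, $C$, and the constants in $\mathcal O(\cdot)$ are positive absolute constants that may change from line to line.

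\begin{lemma}\label{lem:pulse}
Let $0<\eta\le1$ and $n\ge1$.
For every $f\in\mathcal H$, Eq.~\eqref{eq:pair} has a unique $1$-periodic solution.
It depends linearly on $f$ and satisfies
\begin{equation}\label{eq:pulse}
\big\|\dot x+2x+\eta\langle\phi,f\rangle g\big\|\le C\|f\|.
\end{equation}
Here $\phi\in\mathcal H$ equals $c_\eta e^{\alpha t}$ on $[0,\frac12)$, where $\alpha=2+\eta/2$ and $c_\eta\in[c,C]$ depends only on $\eta$.
\end{lemma}

\begin{proof}
The coefficient matrix of Eq.~\eqref{eq:pair} has non-negative off-diagonal entries and column sums at most $-2$.
The homogeneous flow therefore contracts $|x|+|\tilde x|$ at rate $2$.
This gives a unique periodic solution, with $|x(t)|+|\tilde x(t)|\le2\|f\|$ for all $t$.
We normalize $\|f\|=1$ and put $d=x-\tilde x$ and $a=x+\tilde x$.

The difference obeys $\dot d=-nhd+f_1$, where $f_1=f-2d+\eta\tilde x$ has norm at most $7$.
On $[0,\frac12)$ we have $h\ge\frac12$, so for $0\le t\le\frac12$
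\begin{equation}
d(t)=d(0)\,e^{-n\int_0^th}+d_1(t),\qquad |d_1(t)|\le\int_0^te^{-n(t-t')/2}|f_1(t')|\,dt'.
\end{equation}
Young's inequality gives $\|d_1\|_{L^2(0,1/2)}\le14/n$, and the Cauchy--Schwarz inequality gives $|d_1(\frac12)|\le7/\sqrt n$.
Hence $d(\frac12)=\mathcal O(n^{-1/2})$ and $\int_0^{1/2}|d|=\mathcal O(1/n)$.
The functions $nhe^{-n\int_0^th}$ and $g$ agree on $[0,\frac14)$, and both are at most $ne^{-n/4}\le2$ on $[\frac14,1)$.
The first equation in Eq.~\eqref{eq:pair} thus yields
\begin{equation}\label{eq:pulse1}
\big\|\dot x+2x+\tfrac12d(0)g\big\|=\mathcal O(1).
\end{equation}

It remains to compute $d(0)$.
On $[\frac12,1)$, both variables decay freely.
With $c_\pm=(1\pm e^{-\eta/2})/(2e)$, periodicity gives
\begin{equation}
a(0)=c_+a(\tfrac12)+\mathcal O(n^{-1/2}),\qquad d(0)=c_-a(\tfrac12)+\mathcal O(n^{-1/2}).
\end{equation}
Integrating $\dot a=-\alpha a+\eta d/2+f$ over $[0,\frac12]$ gives
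$e^{\alpha/2}a(\frac12)=a(0)+\int_0^{1/2}e^{\alpha t}f\,dt+\mathcal O(1/n)$.
Together,
\begin{equation}
\tfrac12d(0)=\eta\langle\phi,f\rangle+\mathcal O(n^{-1/2}),\qquad c_\eta=\frac{c_-}{2\eta\,(e^{\alpha/2}-c_+)}.
\end{equation}
This $c_\eta$ is bounded above and away from zero for $0<\eta\le1$.
Inserting the result into Eq.~\eqref{eq:pulse1} and using $\|g\|\le\sqrt n$ proves the lemma.
\end{proof}

The voltages of the pair are thus of the size of the input, while their rate of change can be larger by a factor of order $\eta\sqrt n$.
For identical filters, this amplification is absent.

\section{Linear stability analysis for networks with scheduled gains}
\label{sec:linear}

\subsection{The linearized equations}

Let $\vec\xi$, $\vec\nu$, and $\vec\epsilon$ be the deviations of the angles, frequencies, and voltages from the fixed point.
Put $\matr E=\diag(E_j^\circ)$.
As in Ref.~\cite{Boettcher2023}, the network enters through the matrices
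\begin{equation}\label{eq:matrices}
\matr\Lambda=\frac{\partial\vec P^{\rm el}}{\partial\vec\delta},\qquad
\matr A=-\matr E^{-1}\frac{\partial\vec Q^{\rm el}}{\partial\vec\delta},\qquad
\matr H=-\matr E^{-1}\frac{\partial\vec Q^{\rm el}}{\partial(E_1,\ldots,E_N)},
\end{equation}
evaluated at the fixed point.
By Eq.~\eqref{eq:flow}, $\matr\Lambda$ is the Laplacian with weights $B_{j,\ell}E_j^\circ E_\ell^\circ\cos\delta_{j,\ell}^\circ$, and $\matr H$ is symmetric with off-diagonal entries $B_{j,\ell}\cos\delta_{j,\ell}^\circ$.
Moreover, $\matr A\vec1=\vec0$, and the derivative of $\vec P^{\rm el}$ with respect to the voltages is $-\matr A^\top$.
We also define
\begin{equation}
\matr T=\diag(\tau_j),\quad \matr D=\diag(\kappa_j^{-1}),\quad \matr M=\matr T\matr D,\quad
\matr G(t)=\diag\big(\chi_j(t)E_j^\circ\big),\quad \matr R=\diag\big(\bar\chi_jE_j^\circ\big)^{-1}.
\end{equation}
The linearization of Eq.~\eqref{eq:model} is
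\begin{subequations}\label{eq:lin}
\begin{align}
\dot{\vec\xi}&=\vec\nu,\qquad \matr M\dot{\vec\nu}=-\matr D\vec\nu-\vec p, & \vec p&=\matr\Lambda\vec\xi-\matr A^\top\vec\epsilon,\label{eq:lin-angle}\\
\matr T\dot{\vec\epsilon}&=-\vec\epsilon+\matr G(t)\vec y, & \vec y&=\matr A\vec\xi+\matr H\vec\epsilon.\label{eq:lin-volt}
\end{align}
\end{subequations}
The quantity $\vec1^\top(\matr D\vec\xi+\matr M\vec\nu)$ is conserved by both the linear and the nonlinear dynamics.
A global phase shift sets it to zero, so we work on the hyperplane $\mathcal N$ where it vanishes.

\begin{defn}\label{def:abs}
The fixed point is absolutely stable for the caps $\bar\chi_j$ if all solutions of Eq.~\eqref{eq:lin} in $\mathcal N$ decay exponentially, with a rate and a prefactor that do not depend on the schedule.
\end{defn}

The nonlinear remainder in Eq.~\eqref{eq:model} is of second order, uniformly in the schedule.
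Absolute stability therefore implies local exponential stability up to a global phase shift~\cite{Khalil2002}.
Conversely, a periodic schedule with a Floquet multiplier outside the unit circle makes the fixed point of the nonlinear system unstable.

\subsection{The bounds for constant gains}

We write $|\vec v|_R^2=\vec v^\top\matr R\vec v$, and likewise for other positive semi-definite matrices.
For $\vec z=(\vec\xi,\vec\epsilon)$, define
\begin{equation}\label{eq:Xi}
U=\vec\xi^\top\matr\Lambda\vec\xi-2\vec\epsilon^\top\matr A\vec\xi-\vec\epsilon^\top\matr H\vec\epsilon,\qquad
\matr\Xi=\begin{pmatrix}-\matr\Lambda&\matr A^\top\\ \matr A&\matr H-\matr R\end{pmatrix},
\end{equation}
so that $-\vec z^\top\matr\Xi\vec z=U+|\vec\epsilon|_R^2$.
For the constant gains $\bar\chi_j$, the fixed point is linearly stable if and only if the reduced Jacobian $\matr\Xi$ is negative definite on $\mathcal D_\perp=\{\vec z:\vec1^\top\vec\xi=0\}$.
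See Lemma~1 of Ref.~\cite{Boettcher2023} and Theorem~1 of Ref.~\cite{Bacic2026}.

Our results are expressed through the dimensionless numbers
\begin{equation}\label{eq:params}
S=\big\|\matr R^{-1/2}\matr H\matr R^{-1/2}\big\|_2,\qquad \mu=\eta\sqrt{1+S}.
\end{equation}
For the isolated pair of Sec.~\ref{sec:pair} with the common cap $\bar\chi$, we have $S=n$.
At a normal fixed point, $\matr\Lambda$ has an algebraic connectivity $\lambda_2>0$, and we measure the coupling of angles and voltages by
\begin{equation}\label{eq:gamma}
\gamma=\big\|\matr R^{-1/2}\matr A\matr\Lambda^+\matr A^\top\matr R^{-1/2}\big\|_2
\ \le\ \hat\gamma=\frac{\|\matr A\|_2^2}{\lambda_2}\,\max_j\bar\chi_jE_j^\circ ,
\end{equation}
where $\matr\Lambda^+$ is the pseudoinverse.
Since $Q_j^{\rm el}$ is homogeneous of degree two in the voltages, we have $E_j^\circ\sum_\ell H_{j,\ell}E_\ell^\circ=-2Q_j^d$.
At a normal fixed point, this implies
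\begin{equation}\label{eq:Hneg}
-\vec\epsilon^\top\matr H\vec\epsilon=\sum_{j<\ell}H_{j,\ell}E_j^\circ E_\ell^\circ\Big(\frac{\epsilon_j}{E_j^\circ}-\frac{\epsilon_\ell}{E_\ell^\circ}\Big)^2+2\sum_jQ_j^d\Big(\frac{\epsilon_j}{E_j^\circ}\Big)^2\ge0 .
\end{equation}
By a Schur complement, $\gamma<1$ is then sufficient for stability at constant gains.
The condition $\hat\gamma<1$ is the connectivity bound in Corollary~4 of Ref.~\cite{Boettcher2023}, with its shunt term omitted.

\subsection{A dissipation inequality}

The Lyapunov function used for constant gains contains the terms $\epsilon_j^2/(\chi_jE_j^\circ)$, which grow without bound when a gain is lowered towards zero.
We obtain a different one by pairing the equations with $\dot{\vec z}+\vec z$ instead of $\dot{\vec z}$.
Define
\begin{equation}
\Pi=|\vec\nu+\vec\xi|_M^2+\vec\xi^\top(\matr D-\matr M)\vec\xi .
\end{equation}
Since $\tau_j\le1$, the matrix $\matr D-\matr M$ is positive semi-definite and $\Pi\ge0$.

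\begin{lemma}\label{lem:diss}
Let $\vec\epsilon(t)$ be absolutely continuous, and let $(\vec\xi,\vec\nu)$ solve Eq.~\eqref{eq:lin-angle}.
Then
\begin{equation}\label{eq:diss}
\frac12\frac{d}{dt}(U+\Pi)\le-U-(\dot{\vec\epsilon}+\vec\epsilon)^\top\vec y .
\end{equation}
This remains true if $\matr H$ is replaced by any symmetric matrix in the definitions of $U$ and $\vec y$.
\end{lemma}

\begin{proof}
We have $U=\vec\xi^\top\vec p-\vec\epsilon^\top\vec y$ and $\frac12\dot U=\vec\nu^\top\vec p-\dot{\vec\epsilon}^\top\vec y$.
Equation~\eqref{eq:lin-angle} gives $\matr M(\dot{\vec\nu}+\dot{\vec\xi})=-(\matr D-\matr M)\vec\nu-\vec p$, and hence
\begin{equation}
\tfrac12\dot\Pi=-(\vec\nu+\vec\xi)^\top\vec p-\vec\nu^\top(\matr D-\matr M)\vec\nu .
\end{equation}
In the sum of these three identities, the terms with $\vec p$ cancel.
\end{proof}

We record two further inequalities.
Let $\matr\Delta=\matr T^{-1}-\matr I$, a diagonal matrix with entries in $[0,\eta]$, and put $\vec u=\dot{\vec\epsilon}+\vec\epsilon+\matr\Delta\vec\epsilon$.
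Equation~\eqref{eq:lin-volt} states that $\tau_ju_j=G_{j,j}y_j$, where $0\le G_{j,j}\le1/R_{j,j}$.
Every schedule thus satisfies the sector condition
\begin{equation}\label{eq:sector}
\vec u^\top\matr T\matr R\vec u\le\vec u^\top\vec y .
\end{equation}
Furthermore, Eq.~\eqref{eq:lin-angle} implies
\begin{equation}\label{eq:kinetic}
\frac d{dt}|\vec\nu|_M^2=-2|\vec\nu|_D^2-2\vec\nu^\top\vec p\le-|\vec\nu|_D^2+|\vec p|_{D^{-1}}^2 .
\end{equation}

\subsection{The position of the gain}
\label{sec:placement}

A controller may instead filter first, so that $E_j=E_j^d-\chi_j(t)(Q_j^{\rm mes}-Q_j^d)$ with $\tau_j\dot Q_j^{\rm mes}=Q_j^{\rm el}-Q_j^{\rm mes}$.
To compare the two versions, write Eq.~\eqref{eq:lin} as $\matr\Sigma\dot{\vec x}=\matr J(t)\vec x$ with $\vec x=(\vec\xi,\vec\nu,\vec\epsilon)$ and
\begin{equation}
\matr\Sigma=\begin{pmatrix}\matr D&\matr M&\matr0\\ \matr M&\matr0&\matr0\\ \matr0&\matr0&\matr T\end{pmatrix},\qquad
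\matr J=\begin{pmatrix}-\matr\Lambda&\matr0&\matr A^\top\\ \matr0&\matr M&\matr0\\ \matr G\matr A&\matr0&\matr G\matr H-\matr I\end{pmatrix}.
\end{equation}
With $\matr E^{-1}(\vec Q^d-\vec Q^{\rm mes})$ as the third variable, the second version linearizes to $\matr\Sigma\dot{\vec x}=\matr J(t)^\top\vec x$.
Its propagator over a time interval is therefore $\matr\Sigma^{-1}\matr\Phi^\top\matr\Sigma$, where $\matr\Phi$ is the propagator of Eq.~\eqref{eq:lin} for the time-reversed schedule.
Absolute stability means that the propagators converge exponentially, uniformly in the schedule, to $\vec v_0\vec v_0^\top\matr\Sigma/(\vec v_0^\top\matr\Sigma\vec v_0)$ with $\vec v_0=(\vec1,\vec0,\vec0)$.
The map $\matr\Phi\mapsto\matr\Sigma^{-1}\matr\Phi^\top\matr\Sigma$ fixes this projection and preserves eigenvalues.
Hence absolute stability, and instability under some periodic schedule, carry over from one version to the other.

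\section{Explicit conditions for absolute stability}
\label{sec:conditions}

\subsection{Identical and nearly identical filters}

Our first condition reduces absolute stability to a single test at constant gains.
It needs no assumption on the line angles or on the signs of the reactive set points.

\begin{thm}\label{thm:exact}
Suppose that $\mu<1$ and that the fixed point is linearly stable for the constant gains $\bar\chi_j/(1-\mu^2)$.
Then it is absolutely stable for the caps $\bar\chi_j$.
In particular, if all filter constants are equal, the fixed point is absolutely stable if and only if $\matr\Xi$ is negative definite on $\mathcal D_\perp$.
\end{thm}

\begin{proof}
By assumption, the form $U_\mu=U+(1-\mu^2)|\vec\epsilon|_R^2$ is non-negative and vanishes only on global phase shifts.
In particular, $\matr\Xi$ is negative semi-definite.
Expanding Eq.~\eqref{eq:sector} with $\vec u=\dot{\vec\epsilon}+\matr T^{-1}\vec\epsilon$ and dropping the term $\dot{\vec\epsilon}^\top\matr T\matr R\dot{\vec\epsilon}$ gives
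\begin{equation}
\vec u^\top\vec y\ge\frac d{dt}|\vec\epsilon|_R^2+|\vec\epsilon|_R^2+(\matr\Delta\vec\epsilon)^\top\matr R\vec\epsilon .
\end{equation}
Let $V=U+\Pi+2|\vec\epsilon|_R^2$ and $\vec z_\Delta=(\vec0,\matr\Delta\vec\epsilon)$.
Since $\dot{\vec\epsilon}+\vec\epsilon=\vec u-\matr\Delta\vec\epsilon$, Lemma~\ref{lem:diss} yields
\begin{equation}
\tfrac12\dot V\le-U-|\vec\epsilon|_R^2+(\matr\Delta\vec\epsilon)^\top(\vec y-\matr R\vec\epsilon)=\vec z^\top\matr\Xi\vec z+\vec z_\Delta^\top\matr\Xi\vec z .
\end{equation}
We now use $(\vec z+\vec z_\Delta)^\top\matr\Xi(\vec z+\vec z_\Delta)\le0$ and
$-\vec z_\Delta^\top\matr\Xi\vec z_\Delta\le(1+S)|\matr\Delta\vec\epsilon|_R^2\le\mu^2|\vec\epsilon|_R^2$ to obtain
\begin{equation}
\dot V\le\vec z^\top\matr\Xi\vec z-\vec z_\Delta^\top\matr\Xi\vec z_\Delta\le-U_\mu .
\end{equation}

The vector $\vec p$ vanishes on global phase shifts, so $|\vec p|_{D^{-1}}^2\le c_1U_\mu$ for some $c_1>0$.
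By Eq.~\eqref{eq:kinetic}, the quadratic form $V_1=(1+c_1)V+|\vec\nu|_M^2$ satisfies
\begin{equation}
V_1\ge U_\mu+|\vec\nu|_M^2,\qquad \dot V_1\le-U_\mu-|\vec\nu|_D^2 .
\end{equation}
Both right-hand sides are definite on $\mathcal N$, and $V_1$ does not depend on the schedule.
This proves absolute stability.
For equal filters we have $\mu=0$, and necessity follows from the constant schedule $\chi_j=\bar\chi_j$.
\end{proof}

For identical filters, every valid stability certificate for constant gains is thus also a certificate for all schedules below those gains.
A small mismatch costs little, because the reserve is quadratic in $\eta$.
For example, a reserve of $4\%$ suffices for $\eta=0.1$ and $S=3$.

\subsection{Networks of arbitrary stiffness}

For $\mu\ge1$, we use the sign structure of $\matr H$ at a normal fixed point.
It bounds the response of the voltages independently of $S$, so that the stiffness enters only through their rate of change.

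\begin{thm}\label{thm:safe}
A normal fixed point is absolutely stable if $\eta\le1$ and $(4+3\mu)\gamma<1$.
In particular, for $\eta\le1$ it is absolutely stable if
\begin{equation}\label{eq:safe}
\frac1{\bar\chi_j}>\Big(4+3\eta\sqrt{1+S}\Big)\,E_j^\circ\,\frac{\|\matr A\|_2^2}{\lambda_2}\qquad\text{for all }j=1,\ldots,N.
\end{equation}
\end{thm}

\begin{proof}
Fix a solution $\vec x=(\vec\xi,\vec\nu,\vec\epsilon)$ in $\mathcal N$ and a time $t_1>0$, and write $\|\vec v\|_R^2=\int_0^{t_1}|\vec v|_R^2\,dt$.
The symbol $I_0$ stands for any quantity bounded by a multiple of $|\vec x(0)|$, with a factor independent of $t_1$ and of the schedule.
Put $\vec w=\matr A\vec\xi$.
We repeatedly use $\tau_j\ge\frac12$, Eq.~\eqref{eq:Hneg}, and the fact that $r^2\le ar+b^2$ implies $r\le a+b$ for $a,b\ge0$.

We first bound the voltages.
Let $\abs$ denote the entrywise absolute value, and let $\vec\rho$ solve
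\begin{equation}
\dot{\vec\rho}=-\vec\rho+\matr T^{-1}\matr G(t)\,(\matr H\vec\rho+\abs\vec w),\qquad \vec\rho(0)=\abs\vec\epsilon(0).
\end{equation}
The off-diagonal entries of $\matr H$ are non-negative, so this system has an entrywise non-negative propagator.
For the same reason, and because $1/\tau_j\ge1$, the vector $\abs\vec\epsilon$ satisfies the same equation almost everywhere with ``$\le$'' in place of ``$=$''.
Hence $\abs\vec\epsilon\le\vec\rho$.
As in Eq.~\eqref{eq:sector}, the vector $\vec v=\dot{\vec\rho}+\vec\rho$ obeys
\begin{equation}
\tfrac12|\vec v|_R^2\le\vec v^\top(\matr H\vec\rho+\abs\vec w)\le\frac12\frac d{dt}\big(\vec\rho^\top\matr H\vec\rho\big)+\vec v^\top\abs\vec w .
\end{equation}
Integration gives $\|\vec v\|_R\le2\|\vec w\|_{R^{-1}}+I_0$.
Since $|\vec v|_R^2\ge|\vec\rho|_R^2+\frac d{dt}|\vec\rho|_R^2$, it follows that
\begin{equation}\label{eq:step1}
\|\vec\epsilon\|_R\le\|\vec\rho\|_R\le2\|\vec w\|_{R^{-1}}+I_0 .
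\end{equation}

Next we bound the rate of change of the voltages.
Completing the square in $\vec\epsilon+\frac12\matr\Delta\vec\epsilon$ shows that
\begin{equation}
(\vec\epsilon+\matr\Delta\vec\epsilon)^\top\matr H\vec\epsilon\le-\tfrac14(\matr\Delta\vec\epsilon)^\top\matr H\matr\Delta\vec\epsilon\le\tfrac14\eta^2S\,|\vec\epsilon|_R^2 .
\end{equation}
Equation~\eqref{eq:sector} therefore gives
\begin{equation}
\tfrac12|\vec u|_R^2\le\vec u^\top\vec w+\frac12\frac d{dt}\big(\vec\epsilon^\top\matr H\vec\epsilon\big)+\tfrac14\eta^2S\,|\vec\epsilon|_R^2 ,
\end{equation}
so that $\|\vec u\|_R\le2\|\vec w\|_{R^{-1}}+\eta\sqrt{S/2}\,\|\vec\epsilon\|_R+I_0$.
With Eq.~\eqref{eq:step1} and $2(1+\sqrt{S/2})\le\sqrt{6(1+S)}$, we find
\begin{equation}\label{eq:step2}
\|\dot{\vec\epsilon}+\vec\epsilon\|_R\le\|\vec u\|_R+\eta\|\vec\epsilon\|_R\le(2+3\mu)\|\vec w\|_{R^{-1}}+I_0 .
\end{equation}

We now turn to the angles.
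Let $\vec\zeta=\vec\xi-\matr\Lambda^+\matr A^\top\vec\epsilon$.
Since $\matr A\vec1=\vec0$, we have $\matr A\matr\Lambda^+\matr\Lambda=\matr A$ and hence $|\matr A\vec\zeta|_{R^{-1}}^2\le\gamma|\vec\zeta|_\Lambda^2$.
Apply Lemma~\ref{lem:diss} with $\matr H$ replaced by $-\matr A\matr\Lambda^+\matr A^\top$.
Then $U$ becomes $|\vec\zeta|_\Lambda^2$ and $\vec y$ becomes $\matr A\vec\zeta$, so integration yields
\begin{equation}\label{eq:step3}
\|\vec\zeta\|_\Lambda^2\le\|\dot{\vec\epsilon}+\vec\epsilon\|_R\,\|\matr A\vec\zeta\|_{R^{-1}}+I_0^2 .
\end{equation}
Thus $\|\matr A\vec\zeta\|_{R^{-1}}\le\gamma\|\dot{\vec\epsilon}+\vec\epsilon\|_R+I_0$.
As $\vec w=\matr A\vec\zeta+\matr A\matr\Lambda^+\matr A^\top\vec\epsilon$, Eqs.~\eqref{eq:step1} and \eqref{eq:step2} give
\begin{equation}
\|\vec w\|_{R^{-1}}\le\gamma\big(\|\dot{\vec\epsilon}+\vec\epsilon\|_R+\|\vec\epsilon\|_R\big)+I_0\le(4+3\mu)\gamma\,\|\vec w\|_{R^{-1}}+I_0 .
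\end{equation}

By assumption, we conclude that $\|\vec w\|_{R^{-1}}\le I_0$.
Equations~\eqref{eq:step1}, \eqref{eq:step2}, and \eqref{eq:step3} then bound $\|\vec\epsilon\|_R$ and $\|\vec\zeta\|_\Lambda$ by $I_0$.
Equation~\eqref{eq:kinetic} with $\vec p=\matr\Lambda\vec\zeta$ does the same for $\|\vec\nu\|_D$.
The form $|\vec\zeta|_\Lambda^2+|\vec\nu|_D^2+|\vec\epsilon|_R^2$ is positive definite on $\mathcal N$, so
$\int_0^\infty|\vec x|^2dt\le C_1|\vec x(0)|^2$ with $C_1$ independent of the schedule.

Exponential decay follows by Datko's argument~\cite{Datko1972}.
The coefficients of Eq.~\eqref{eq:lin} are uniformly bounded, and the set of schedules is invariant under time shifts.
Integrating $\frac d{dt}|\vec x|^2$ therefore gives $|\vec x(t)|^2\le C_2|\vec x(t')|^2$ for all $t\ge t'$.
Hence $t|\vec x(t)|^2\le C_1C_2|\vec x(0)|^2$, and every solution is halved within a fixed time.
\end{proof}

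\section{Testing the tightness of the stability criteria}
\label{sec:tight}

We now show that the restriction on $\mu$ in Theorem~\ref{thm:exact} and the growth of the safety factor in Theorem~\ref{thm:safe} are both necessary, up to absolute constants.

\begin{thm}\label{thm:example}
There is an absolute constant $C_0$ with the following property.
Let $0<\eta\le1$ and $\eta\sqrt{S_0}\ge C_0$.
Then there is a network of at most $2S_0$ inverters with mismatch $\eta$, a normal fixed point with unit voltages and line angles at most $\pi/4$, and a common cap $\bar\chi$, such that
\begin{itemize}
\item[(a)] the fixed point is linearly stable for all constant gains $\chi_j>0$, below or above the cap;
\item[(b)] $S\le S_0$ and $\gamma\le\hat\gamma\le C_0/(\eta\sqrt{S_0})$;
\item[(c)] some smooth $1$-periodic schedule with $0<\chi_j(t)<\bar\chi$ has a Floquet multiplier of modulus greater than $2$.
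\end{itemize}
\end{thm}

The network consists of many copies of the pair from Sec.~\ref{sec:pair}, which follow one schedule with staggered delays.
We choose the lines so that the resulting train of pulses is in resonance with a number of angle modes proportional to $S_0$.
Small detunings spread the response over the period, and a modulation of the gains converts it back into a common voltage deviation.
Throughout, $n$ is the largest multiple of $12$ with $2n\le S_0$.
For large $C_0$, we have $n\ge S_0/4$, and both $n$ and $\eta\sqrt n$ are as large as we need.

\subsection{The network}

Put $\Omega_m=2\pi m$, $\kappa=\Omega_n^2$, $\beta=7/12$, and
\begin{equation}
\mathcal M=\{m\in4\mathbb Z:\ 2n/3\le m<n\},\qquad|\mathcal M|=n/12 .
\end{equation}
The residues of $\pm m$ modulo $n$, for $m\in\mathcal M$, are distinct and non-zero.
Let $\sigma_m=\pm1$, $m\in\mathcal M$, be signs to be chosen later.
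Let $\bar L$ be the $1$-periodic function with $\bar L(u)=(1-|u|)^2$ for $|u|\le\frac12$, so that $\bar L(u)=u^2$ on $[\frac12,1]$.
We define an even, $n$-periodic sequence by
\begin{equation}\label{eq:L}
L_m=\bar L(m/n)+r_m,\qquad r_0=\frac16,\qquad r_{\pm m}=\frac{3\sigma_m\Omega_m-2}{\kappa}\quad(m\in\mathcal M),
\end{equation}
with $r_m=0$ for all other residues.
For $m\in\mathcal M$ we have $|r_m|\le1/(2n)$.
Hence $0<L_m\le L_0=2\beta$ for all $m$.

\begin{lemma}\label{lem:weights}
For every choice of the signs, there are weights $b_k=b_{-k}\ge1/(12n)$, $k\in\mathbb Z_n$, with
\begin{equation}\label{eq:symbol}
\sum_kb_k=\beta,\qquad\sum_kb_k\big(1+e^{2\pi imk/n}\big)=L_m\quad\text{for all }m .
\end{equation}
\end{lemma}

\begin{proof}
Take $b_k=\frac1n\sum_{m=0}^{n-1}(L_m-\beta)e^{-2\pi imk/n}$.
These numbers are real and even in $k$, and Eq.~\eqref{eq:symbol} follows from Fourier inversion and $L_0=2\beta$.
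The function $\bar L-\beta$ has mean zero, and its Fourier coefficient of index $k\ne0$ is $(2-(-1)^k)/(2\pi^2k^2)>0$.
Its contribution to $b_k$ is the sum of these coefficients over a residue class, which is non-negative.
The sequence $r_m$ contributes at least
$\frac1n\big(\frac16-2|\mathcal M|\frac1{2n}\big)=\frac1{12n}$.
\end{proof}

The network has $n$ producers $(j,+)$ and $n$ consumers $(j,-)$, $j\in\mathbb Z_n$, which we call the main nodes.
A line of susceptance $\sqrt2\,b_{j-\ell}$ joins $(j,+)$ and $(\ell,-)$.
Each main node has the filter constant $1$, the active droop gain $\kappa$, and an inductive shunt $(2-\sqrt2)\beta$.
It is also joined to its own companion by a line of susceptance
\begin{equation}\label{eq:B}
B=\frac n{2\bar\chi}.
\end{equation}
The companions have no shunts, the filter constant $\tilde\tau=1/(1+\eta)$, and an active droop gain $\tilde\kappa$.
The values of $\tilde\kappa$ and $\bar\chi\in(0,1]$ will be fixed below.
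In total, there are $N=4n\le2S_0$ inverters.

At the fixed point, all voltages are $1$.
The producers and their companions have the angle $\pi/8$, and all other nodes have the angle $-\pi/8$.
The corresponding set points are $P^d=\pm\beta$ and $Q^d=\beta$ at the main nodes and $P^d=Q^d=0$ at the companions.
The fixed point is therefore normal.

\begin{lemma}\label{lem:static}
This fixed point is linearly stable for all constant positive gains.
For every common cap $\bar\chi\in(0,1]$, with $B$ given by Eq.~\eqref{eq:B}, we have $S\le S_0$ and $\hat\gamma\le49\bar\chi$.
\end{lemma}

\begin{proof}
Let $v$ run over the main nodes, and let a tilde mark the variables of the companion.
Equations~\eqref{eq:flow} and \eqref{eq:matrices} give
\begin{equation}\label{eq:forms}
\begin{aligned}
\vec\xi^\top\matr\Lambda\vec\xi&=\sum_{j,\ell}b_{j-\ell}(\xi_{j+}-\xi_{\ell-})^2+B\sum_v(\xi_v-\tilde\xi_v)^2,\\
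-\vec\epsilon^\top\matr A\vec\xi&=\sum_{j,\ell}b_{j-\ell}(\xi_{j+}-\xi_{\ell-})(\epsilon_{j+}+\epsilon_{\ell-}),\\
-\vec\epsilon^\top\matr H\vec\epsilon&=4\beta\sum_v\epsilon_v^2-\sum_{j,\ell}b_{j-\ell}(\epsilon_{j+}+\epsilon_{\ell-})^2+B\sum_v(\epsilon_v-\tilde\epsilon_v)^2 .
\end{aligned}
\end{equation}
Using $\beta\sum_v\epsilon_v^2=\sum_{j,\ell}b_{j-\ell}(\epsilon_{j+}^2+\epsilon_{\ell-}^2)$, we can write $U$ as a sum of squares,
\begin{equation}
U=\sum_{j,\ell}b_{j-\ell}\Big[(\xi_{j+}-\xi_{\ell-}+\epsilon_{j+}+\epsilon_{\ell-})^2+2(\epsilon_{j+}-\epsilon_{\ell-})^2\Big]
+B\sum_v\Big[(\xi_v-\tilde\xi_v)^2+(\epsilon_v-\tilde\epsilon_v)^2\Big].
\end{equation}
Adding any positive definite form in $\vec\epsilon$ gives a non-negative form that vanishes only on global phase shifts.
Hence the reduced Jacobian is negative definite on $\mathcal D_\perp$ for all constant gains.

Equation~\eqref{eq:forms} also gives $\|\matr H\|_2\le4\beta+2B$, so $S\le n+4\beta\bar\chi\le2n\le S_0$.
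The Cauchy--Schwarz inequality gives $\|\matr A\|_2\le2\beta=7/6$.
To bound $\lambda_2$, let $\bar\xi$ be the mean of $\vec\xi$ over the main nodes.
The unweighted complete bipartite graph $K_{n,n}$ has algebraic connectivity $n$, and we have $b_k\ge1/(12n)$ and $B\ge1$.
For $\vec1^\top\vec\xi=0$, it follows that
\begin{equation}
|\vec\xi|^2\le|\vec\xi-\bar\xi\vec1|^2\le3\sum_v(\xi_v-\bar\xi)^2+2\sum_v(\xi_v-\tilde\xi_v)^2\le36\,\vec\xi^\top\matr\Lambda\vec\xi .
\end{equation}
Thus $\lambda_2\ge1/36$ and $\|\matr A\|_2^2/\lambda_2\le49$.
\end{proof}

\subsection{A staggered schedule}

Let $h$ satisfy Eq.~\eqref{eq:h}.
We give the nodes $(j,\pm)$ the gain $\bar\chi h(t-j/n)$, and their companions the gain $\tilde\tau\bar\chi h(t-j/n)$.
We seek a solution of Eq.~\eqref{eq:lin} of the form
\begin{equation}\label{eq:ansatz}
\begin{aligned}
\epsilon_{j\pm}&=e^tx(t-j/n),&\qquad\xi_{j\pm}&=\pm e^t\theta(t-j/n),\\
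\tilde\epsilon_{j\pm}&=e^t\tilde x(t-j/n),&\tilde\xi_{j\pm}&=\pm e^t\tilde\theta(t-j/n),
\end{aligned}
\end{equation}
with $1$-periodic functions $x,\tilde x,\theta,\tilde\theta$.
Any non-zero solution of this form has the Floquet multiplier $e$.

Write $x(t)=\sum_{m\in\mathbb Z}x_me^{i\Omega_mt}$, and likewise for other periodic functions, and put $s_m=1+i\Omega_m$.
By Eqs.~\eqref{eq:symbol} and \eqref{eq:forms}, the angle equations of all nodes reduce to
\begin{equation}
\Big(\frac{s_m^2+s_m}\kappa+L_m\Big)\theta_m+B(\theta_m-\tilde\theta_m)=-L_mx_m,\qquad
\frac{s_m(1+\tilde\tau s_m)}{\tilde\kappa}\,\tilde\theta_m=B(\theta_m-\tilde\theta_m).
\end{equation}
Their solution is $\theta_m=-L_mx_m/Y_m$ and $\tilde\theta_m=(1-Z_m/B)\theta_m$, where
\begin{equation}\label{eq:Y}
Y_m=L_m+\frac{s_m^2+s_m}\kappa+Z_m,\qquad Z_m=s_m\Big(\frac{s_m}B+\frac{\tilde\kappa}{1+\tilde\tau s_m}\Big)^{-1}.
\end{equation}
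At a main node, the periodic part of $\vec y$ has the Fourier coefficients $(L_m-4\beta)x_m-L_m\theta_m-B(x_m-\tilde x_m)$.
The voltage equations are therefore exactly Eq.~\eqref{eq:pair}, with the input
\begin{equation}\label{eq:loop}
f=\bar\chi\,h\,\mathcal F(\dot x+2x).
\end{equation}
Here $\mathcal F$ is the operator that multiplies the $m$th Fourier coefficient by
\begin{equation}\label{eq:F}
F_m=\frac{L_m-4\beta+L_m^2/Y_m}{2+i\Omega_m}.
\end{equation}
It maps real functions to real functions.
We write $\mathcal F^0$, $F_m^0$, and $Y_m^0$ for the same objects with $Z_m$ replaced by zero.
They do not depend on $B$ or $\tilde\kappa$.

\begin{lemma}\label{lem:F}
The operators $\mathcal F$ and $\mathcal F^0$ have norm at most $3$ on $L^2$.
In operator norm, $\mathcal F$ is continuous in $B>0$ and converges to $\mathcal F^0$ as $\tilde\kappa\to\infty$, uniformly in $B$.
\end{lemma}

\begin{proof}
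Both terms in the bracket of Eq.~\eqref{eq:Y} have a positive real part, so $\Re(Z_m/s_m)>0$.
With or without $Z_m$, we obtain
\begin{equation}\label{eq:Ybound}
|Y_m|\ge|s_m|\,\Re\frac{Y_m}{s_m}\ge\frac{L_m}{|s_m|}+\frac{2|s_m|}\kappa .
\end{equation}
The first term gives $|F_m|\le(4\beta+2\beta|s_m|)/|2+i\Omega_m|\le3$.
The second shows that $F_m$ and $F_m^0$ tend to zero as $|m|\to\infty$, uniformly in $B$ and $\tilde\kappa$.
It thus suffices to check the remaining claims for each fixed $m$.
Continuity in $B$ is clear, and
$|Z_m|\le|s_m|/\big(\tilde\kappa\,\Re[(1+\tilde\tau s_m)^{-1}]\big)$ tends to zero uniformly in $B$.
\end{proof}

\subsection{Spreading the response to a pulse}

Let $W=\mathcal F^0g$ be the response of the network to the pulse.
It can recharge the voltages efficiently only if it is large in $L^1$, and not merely in $L^2$.
This is the purpose of the signs $\sigma_m$.

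\begin{lemma}\label{lem:spread}
For large $n$, the signs can be chosen such that $\int_{1/4}^{1/2}|W|\,dt\ge c\sqrt n$.
\end{lemma}

\begin{proof}
The multiplier $F_k^0$ depends on $\sigma_m$ only if $k\equiv\pm m$ modulo $n$, and then on no other sign.
Every function of a single sign is affine in it.
Hence
\begin{equation}
W=W^{(0)}+\sum_{m\in\mathcal M}\sigma_mW^{(m)}
\end{equation}
with real functions $W^{(0)},W^{(m)}$ that do not depend on the signs.
The Fourier support of $W^{(m)}$ lies in $\pm m+n\mathbb Z\subset4\mathbb Z$, so $W^{(m)}$ has period $\frac14$.

For $m\in\mathcal M$, Eq.~\eqref{eq:L} gives $\kappa L_m=\Omega_m^2+3\sigma_m\Omega_m-2$, while $s_m^2+s_m=2-\Omega_m^2+3i\Omega_m$.
Therefore
\begin{equation}
Y_m^0=\frac{3\Omega_m(\sigma_m+i)}\kappa,\qquad
F_m^0=-\frac{m^2}{6n^2}\,(1+i\sigma_m)+\mathcal O(1/n).
\end{equation}
The pulse has the Fourier coefficients $g_m=n(1-e^{-n})/(n+i\Omega_m)$, so $|g_m|\ge1/7$ for $m\in\mathcal M$.
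The $m$th Fourier coefficient of $W^{(m)}$ thus has modulus at least $\frac49\cdot\frac1{42}-\mathcal O(1/n)\ge\frac1{100}$ for large $n$.
By periodicity,
\begin{equation}\label{eq:Wm}
\int_{1/4}^{1/2}|W^{(m)}|\,dt=\frac14\int_0^1|W^{(m)}|\,dt\ge\frac1{400}.
\end{equation}

Now choose the signs independently and uniformly at random.
Khintchine's inequality states that $\mathbb E|\sum_m\sigma_ma_m|\ge(\frac12\sum_ma_m^2)^{1/2}$ for real $a_m$~\cite{Szarek1976}.
Adding a constant to a symmetric random variable does not decrease its mean modulus.
With the Cauchy--Schwarz inequality, we obtain for almost every $t$
\begin{equation}
\mathbb E|W(t)|\ge\Big(\frac12\sum_{m\in\mathcal M}W^{(m)}(t)^2\Big)^{1/2}\ge\frac1{\sqrt{2|\mathcal M|}}\sum_{m\in\mathcal M}|W^{(m)}(t)| .
\end{equation}
By Eq.~\eqref{eq:Wm}, the expected value of $\int_{1/4}^{1/2}|W|\,dt$ is at least $\sqrt{n/24}/400$.
Some choice of the signs reaches this value.
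\end{proof}

\subsection{Closing the feedback loop}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Fix the signs by Lemma~\ref{lem:spread}.
By Lemma~\ref{lem:F}, we can then fix $\tilde\kappa$ such that $\|\mathcal F-\mathcal F^0\|\le n^{-1/2}$ for all $B>0$.
We complete the schedule in Eq.~\eqref{eq:h} by
\begin{equation}
h=\tfrac34-\tfrac14\sgn W\qquad\text{on }[\tfrac14,\tfrac12),
\end{equation}
and let $h_0$ be the step function obtained from $h$ by omitting the term with $\sgn W$.
With $\phi$ from Lemma~\ref{lem:pulse}, put $\psi=-\eta hW\in\mathcal H$ and
\begin{equation}
\Theta=\langle\phi,\psi\rangle=\frac\eta4\int_{1/4}^{1/2}\phi\,|W|\,dt-\eta\langle\phi h_0,W\rangle .
\end{equation}
The function $\phi h_0$ has supremum and total variation $\mathcal O(1)$, so its Fourier coefficients are $\mathcal O(1/(1+|m|))$.
Those of $W$ are at most $3|g_m|=\mathcal O(n/(n+|m|))$ in modulus.
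Parseval's identity gives $\langle\phi h_0,W\rangle=\mathcal O(\log n)$.
For large $n$, Lemma~\ref{lem:spread} thus implies
\begin{equation}\label{eq:Theta}
\Theta\ge c\,\eta\sqrt n,\qquad\|\psi\|\le3\eta\sqrt n\le C\Theta .
\end{equation}

For $f\in\mathcal H$, let $x$ be given by the periodic solution of Eq.~\eqref{eq:pair}, which does not depend on $\bar\chi$.
We split
\begin{equation}\label{eq:split}
h\,\mathcal F(\dot x+2x)=\langle\phi,f\rangle\psi+\mathcal Rf,
\end{equation}
where
\begin{equation}
\mathcal Rf=h\,\mathcal F\big(\dot x+2x+\eta\langle\phi,f\rangle g\big)-\eta\langle\phi,f\rangle\,h\,(\mathcal F-\mathcal F^0)g .
\end{equation}
By Lemmas~\ref{lem:pulse} and \ref{lem:F} and the choice of $\tilde\kappa$, the linear operator $\mathcal R$ on $\mathcal H$ has norm $\mathcal O(1)$.
It depends on $\bar\chi$ only through $B=n/(2\bar\chi)$, and it does so continuously.

Let $\bar\chi$ range over $[1/(2\Theta),2/\Theta]$.
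For large $C_0$, the number $\Theta$ is large, so $\bar\chi\le1$ and $\bar\chi\|\mathcal R\|\le\frac12$ on this interval.
Define $f=(1-\bar\chi\mathcal R)^{-1}\psi$.
By Eq.~\eqref{eq:Theta},
\begin{equation}
\bar\chi\langle\phi,f\rangle=\bar\chi\Theta+\mathcal O(\bar\chi^2\|\psi\|)=\bar\chi\Theta+\mathcal O(1/\Theta).
\end{equation}
This continuous function of $\bar\chi$ is below $1$ at the left end of the interval and above $1$ at the right end.
We fix $\bar\chi$ where it equals $1$.
Then $f\ne0$, and Eq.~\eqref{eq:split} gives
\begin{equation}
\bar\chi\,h\,\mathcal F(\dot x+2x)=\psi+\bar\chi\mathcal Rf=f .
\end{equation}
This is Eq.~\eqref{eq:loop}, and it shows that $x\ne0$.
By Eq.~\eqref{eq:Ybound} and the boundedness of $Z_m$ in $m$, the functions $\theta$ and $\tilde\theta$ have two derivatives in $L^2$.
Hence Eq.~\eqref{eq:ansatz} defines a non-zero solution of Eq.~\eqref{eq:lin} with the Floquet multiplier $e$.

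The monodromy matrix depends continuously on $h\in L^1(0,1)$.
We may therefore replace $h$ by a smooth periodic function with values in $(0,1)$ and retain a multiplier of modulus greater than $2$.
This proves (c).
Statements (a) and (b) follow from Lemma~\ref{lem:static}, since $\hat\gamma\le49\bar\chi\le98/\Theta\le C/(\eta\sqrt{S_0})$ and we may take $C_0\ge C$.
\end{proof}

\subsection{The optimal safety factor}

Theorems~\ref{thm:safe} and \ref{thm:example} together determine how much of the connectivity bound survives time variation.

\begin{corr}\label{cor:sharp}
Let $0\le\eta\le1$ and $S_0\ge1$.
Consider all networks with mismatch $\eta$, with a normal fixed point and caps such that $S\le S_0$.
Let $\gamma_*$ be the infimum of $\hat\gamma$ over those that are not absolutely stable.
Then
\begin{equation}
\frac1{4+3\eta\sqrt{1+S_0}}\le\gamma_*\le\frac C{1+\eta\sqrt{S_0}}
\end{equation}
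with an absolute constant $C$.
The same holds with $\gamma$ in place of $\hat\gamma$.
\end{corr}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:safe}.
For $\eta\sqrt{S_0}\ge C_0$, the upper bound follows from Theorem~\ref{thm:example}.
Otherwise, it suffices to give one unstable example with $S=1$ and bounded $\hat\gamma$, for arbitrary filter constants.
Take two inverters without shunts, with $B_{1,2}=1$, unit voltages, $\cos\delta_{1,2}^\circ=1/3$, and constant gains $\bar\chi=1/2$.
This fixed point is normal.
The matrix $\matr H$ has the eigenvalues $-4/3$ and $-2$, so $S=1$.
We have $\|\matr A\|_2^2=32/9$ and $\lambda_2=2/3$, so $\hat\gamma=8/3$.
On the vector $(1,1)^\top$, the Schur complement $\matr H-\matr R+\matr A\matr\Lambda^+\matr A^\top$ of $\matr\Xi$ has the eigenvalue $-4/3-2+16/3>0$.
Hence the fixed point is unstable.
\end{proof}

\section{Conclusion and Discussion}

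We have examined whether the stability bounds for constant reactive droop gains protect a lossless inverter network whose gains change in time.
For set points that solve the load-flow equations, the answer is governed by the number $\mu=\eta\sqrt{1+S}$.
For $\mu<1$, a single test at constant gains with a reserve of $\mu^2$ suffices, and for identical filters this test is exact.
Once $\mu$ may exceed an absolute constant, even stability for all constant gains does not imply stability under a schedule.
At normal fixed points with $\eta\le1$, the connectivity bound of Ref.~\cite{Boettcher2023} remains valid with the safety factor $4+3\mu$.
Corollary~\ref{cor:sharp} shows that no method of proof can improve the order of this factor for $S\ge1$.
In particular, the loss is not caused by the estimate through $\lambda_2$, since it persists for the sharper quantity $\gamma$.

The unstable networks are worst cases.
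They are large and dense, their lines are tuned, and we have not optimized the constant $C_0$.
They also involve oscillations much faster than the filters, for which line dynamics may matter in a real grid.
Theorem~\ref{thm:example} is thus a limit on the guarantees that the standard model can provide, and not a prediction for a particular installation.
We have not determined the worst case for trees, for a fixed number of inverters, or for $\eta>1$.
For practical design, Theorem~\ref{thm:exact} suggests a simple rule within this model: if the reactive droop gains are to be freely adjustable below a cap, the filter time constants should be standardized along with the cap.

\end{document}
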